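# The exact price of short routes in survivable network design for dynamic routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic routing schemes commonly use only direct and two-link paths. We determine how much a limit on path length can add to the optimal cost of a network. The model is non-simultaneous multi-commodity synthesis on a complete undirected graph, with an arbitrary finite family of failure or overload scenarios, divisible capacities and flows, and protection links that do not fail. With equal link costs, the supremum of the ratio between the optimum with at most $h$ links per path and the unrestricted optimum is $8/5$ for $h=2$, $17/13$ for $h=3$, and $(h+2)/(h+1)$ for every $h\ge4$. We also find the exact supremum when link costs lie in any interval $[1,\Delta]$. The upper bounds come from a closed-form transformation of a given network which depends on neither the scenarios nor the costs. Finally, for equal costs and two-link paths, we find the exact supremum as a function of the ratio of the largest scenario volume to the unrestricted optimum.

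*Keywords:* Network synthesis; Survivability; Dynamic routing; Hop limits; Worst-case analysis

## 1. Introduction

When links of a fully meshed network fail or overflow, the affected traffic can be moved to a separate protection network. Different failure scenarios do not occur together, so they can share its capacity. Long paths give more opportunities for sharing, but dynamic routing schemes generally use paths of at most two links [1,2]. A planner who adopts such a scheme needs to know what this restriction costs.

For equal link costs and single link failures it costs nothing. Gomory and Hu [3] found the optimal network with unrestricted paths, and Gibbens and Kelly [2] attained the same total capacity with direct and two-link paths. Ouveysi and Wirth [4] retained the restriction and gave a linear program, a heuristic and a lower bound for two simultaneous failures. Hassin and Levin [5] studied two-commodity synthesis further and obtained closed solutions for 0/1 requirements. As we show in Section 2.1, the restricted and unrestricted optima can differ as soon as two links fail together.

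We determine the largest possible ratio of these optima in the general non-simultaneous multi-commodity problem, which goes back to [6]. Put

$$
\gamma_2=\frac35,\qquad \gamma_3=\frac4{13},\qquad \gamma_h=\frac1{h+1}\quad(h\ge4).
$$

Our main result, Theorem 2, concerns link costs in $[1,\Delta]$. It states that the worst-case factor by which a limit of $h$ links per path raises the optimal cost is exactly $1+(2\Delta-1)\gamma_h$ (Table 1). Throughout, any two nodes may be joined, capacities and flows are divisible, and protection links do not fail. The worst case is a supremum over all network sizes and all finite scenario families.

**Table 1.** The worst-case price of a limit on path length.

| Links per path | Equal costs | Costs in $[1,\Delta]$ |
|---|---|---|
| $2$ | $8/5$ | $(2+6\Delta)/5$ |
| $3$ | $17/13$ | $(9+8\Delta)/13$ |
| $h\ge4$ | $(h+2)/(h+1)$ | $(h+2\Delta)/(h+1)$ |

The best general bound that we know from earlier work is $2\Delta$ for every $h$. It follows from two-phase routing, due to Valiant and Brebner [7], on the gravity mesh used by Zhang-Shen and McKeown [8]. Both are ingredients of our construction. Bentert, Avin and Schmid [9] also combine direct links with a mesh, and obtain throughput approaching $5/8$. Their question is a different one, concerning a single traffic matrix and indivisible arcs. Haeupler et al. [10] construct flow emulators with short paths. These must also embed in the original graph, and for constant path length they lose a small power of the network size in congestion. Orlowski and Wessäly [11] measured the effect of hop limits on the cost of survivable networks computationally, in a mixed-integer model.

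Section 2 gives the model, Section 3 the construction and Section 4 the matching lower bound. Section 5 treats scenarios of limited volume and returns to the setting of [4].

## 2. The optimal solution model

Let $G=(V,E)$ be the complete graph on $n$ nodes. One unit of capacity on link $ij$ costs $\kappa_{ij}\in[1,\Delta]$. A *network* is a vector $c\ge0$ of link capacities, and its cost is $\sum_{i<j}\kappa_{ij}c_{ij}$. A *scenario* is a symmetric non-negative requirement matrix $r$ with zero diagonal. Its *volume* is $|r|=\sum_{i<j}r_{ij}$.

**Definition 1.** A network $c$ *carries* $r$ if there are flows on simple paths, of total value $r_{ij}$ between each pair $i,j$, whose combined load on each link is at most its capacity. It *$h$-carries* $r$ if this can be done with paths of at most $h$ links.

The routing may depend on the scenario. We may use walks in place of paths, since deleting loops increases neither lengths nor loads.

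**Definition 2.** For a finite family of scenarios, not all zero, $Z_h$ is the least cost of a network that $h$-carries each of them, and $Z_\infty$ is the least cost of a network that carries each of them. The *price* $\rho_h(\Delta)$ is the supremum of $Z_h/Z_\infty$ over all $n$, all such families and all costs in $[1,\Delta]$.

Both optima are values of linear programs and are attained. The failure of a set of links in the original network gives the scenario consisting of the requirements of those links. The problem of [4] is to find $Z_2$ when $\Delta=1$ and any two links may fail.

### 2.1. An example

Take six nodes $u,v,a,a',b,b'$ and unit costs. Put requirement 1 on $uv,ua,ua',vb,vb'$ and 0 elsewhere, and let any two links fail. Nodes $u$ and $v$ each need incident capacity 2, and each of the four leaves needs 1. Hence $Z_\infty\ge4$.

Join each of $u,v$ to each leaf with capacity $1/2$. Up to symmetry there are three maximal scenarios. They are carried by sending $1/2$ along each of the following paths:

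- for $\{ua,ua'\}$, the paths $ua$, $ubva$, $ua'$, $ub'va'$;
- for $\{ua,uv\}$, the paths $ua$, $ua'va$, $ubv$, $ub'v$;
- for $\{ua,vb\}$, the paths $ua$, $ua'va$, $vb$, $vb'ub$.

Thus $Z_\infty=4$.

Suppose that a network of total capacity 4 were feasible with two-link paths. All six node bounds would be tight. When a node's requirement equals its incident capacity, its own traffic fills all its links and it cannot be a tandem node. This happens to any two leaves at once in some scenario, so links between leaves have capacity zero.

In scenario $\{ua,ua'\}$ the link $ub$ must be filled by traffic that continues to $a$ or $a'$, so $c_{ub}=0$. By symmetry, each leaf is joined only to its own centre, with capacity 1. This exhausts the capacity and leaves $u$ disconnected from $v$. Hence $Z_2>Z_\infty$.

## 3. Synthesis of a network with short routes

Fix $h\ge2$ and write $q=h+1$ and $\gamma=\gamma_h$. Note that $\gamma q\ge1$. A path is *short* if it has at most $h$ links, and *long* otherwise.

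**Definition 3.** For a non-zero network $c$, let $y_i=\sum_{j\ne i}c_{ij}$ be the capacity at node $i$. Let $C$ be the total capacity and $Y=\sum_iy_i=2C$. The *mesh* of $c$ is the network $M$ with $M_{ij}=y_iy_j/Y$.

The mesh has capacity at most $y_i$ at node $i$, and total capacity at most $C$.

### 3.1. Preliminaries

We shall replace the middle of each long path by two mesh links through a tandem node. A long path occupies capacity at its interior nodes, and these nodes receive mesh capacity in proportion. The task is to choose the points of departure and the tandem nodes so that this capacity is used well.

Put $K=\lfloor q/2\rfloor$. For $0\le a\le K$, let $m_a$ be the number of integers $x\in\{1,\dots,q\}$ with $\lfloor x/2\rfloor=a$. Thus $m_0=1$ and all other $m_a$ equal 2, except that $m_K=1$ when $q$ is even. Also $\sum_am_a=q$.

**Lemma 1.** *There is a random triple $(X,T,X')$ with entries in $\{0,\dots,K\}$, distributed in the same way as $(X',T,X)$, such that*

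*(i) $X+X'\le h-2$;*

*(ii) $\Pr(X=0)\ge\gamma$;*

*(iii) the numbers $p_{ab}=\Pr(X=a,T=b)$ satisfy $q(p_{ab}+p_{ba})\le2\gamma m_am_b$ for all $a,b$.*

**Proof.** *Case I: $h\ge5$.* Take $x,x'$ independent and uniform on $\{1,\dots,q\}$, and put

$$
X=\lfloor x/2\rfloor,\qquad T=\lfloor x'/2\rfloor,\qquad X'=\lfloor(q+1-x)/2\rfloor .
$$

Then $X+X'\le\lfloor(h+2)/2\rfloor\le h-2$. Since $\gamma=1/q$ and $p_{ab}=m_am_b/q^2$, conditions (ii) and (iii) hold with equality.

*Case II: $h\le4$.* Use Table 2. The weights in each row sum to $q/\gamma$, and dividing by this sum gives the probabilities.

**Table 2.** Triples $(X,T,X')$ and their weights.

| $h$ | $(m_a)$ | $q/\gamma$ | Triple: weight |
|---|---|---|---|
| 2 | (1,2) | 5 | (0,0,0): 1; (0,1,0): 4 |
| 3 | (1,2,1) | 13 | (0,0,0): 1; (0,1,1): 4; (1,1,0): 4; (0,2,1): 2; (1,2,0): 2 |
| 4 | (1,2,2) | 25 | (0,0,0): 1; (0,2,2): 4; (2,2,0): 4; (1,0,1): 4; (1,1,1): 4; (1,2,1): 8 |

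Symmetry and (i) are visible from the table. The values of $\Pr(X=0)$ are $1$, $7/13$ and $1/5$, which gives (ii). The matrices with entries $(q/\gamma)(p_{ab}+p_{ba})$ are

$$
\begin{pmatrix}2&4\\4&0\end{pmatrix},\qquad
\begin{pmatrix}2&4&2\\4&8&2\\2&2&0\end{pmatrix},\qquad
\begin{pmatrix}2&4&4\\4&8&8\\4&8&8\end{pmatrix}.
$$

Each is entrywise at most $(2m_am_b)$, which is (iii). ∎

Write $p_a=\Pr(X=a)$. Summing (iii) over $b$ gives $p_a\le2\gamma m_a$. Define

$$
\nu_a=\frac{q\,(2\gamma m_a-p_a)}{2\gamma q-1}.
$$

Since $\gamma q\le2\gamma q-1$, we have

$$
\nu_a\ge0,\qquad \sum_a\nu_a=q,\qquad p_a+\gamma\nu_a\le2\gamma m_a. \tag{1}
$$

### 3.2. The main algorithm

Given a network $c$, compute its node capacities and install

$$
\tilde c_{ij}=(1-\gamma)\,c_{ij}+2\gamma\,\frac{y_iy_j}{Y}. \tag{2}
$$

This takes $O(n^2)$ arithmetic operations. When a scenario carried by $c$ occurs, it is routed in $\tilde c$ by the following procedure. All probabilities denote proportions in which flow is split.

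**Procedure A:**

*Step 1.* Take a routing of the scenario in $c$. Starting from zero, for each long path $v_0v_1\dots v_L$ with flow $f$ and each $0\le a\le K$, add $f$ to $z^a_{v_a}$ and add $f$ to $z^a_{v_{L-a}}$. Put

$$
y_i^*=y_i-\sum_am_az_i^a .
$$

*Step 2.* For each long path $v_0\dots v_L$, draw $(X,T,X')$ as in Lemma 1. Then choose a tandem node $w$ with probability $(qz_w^T+y_w^*)/Y$, and use the walk

$$
v_0,\dots,v_X,\ w,\ v_{L-X'},\dots,v_L .
$$

*Step 3.* For each short path, leave a fraction $1-\gamma$ of its flow in place. Send the remainder between its ends through one tandem node $w$, chosen with probability $\bigl(\sum_b\nu_bz_w^b+y_w^*\bigr)/Y$.

A step from a node to itself is omitted.

**Lemma 2.** *The total flow on short paths ending at node $i$ is at most $y_i^*$. The tandem probabilities in Steps 2 and 3 are non-negative and sum to one.*

**Proof.** A long path with flow $f$ uses capacity $f$ at each end and $2f$ at each interior node. Its contribution to $\sum_am_az_i^a$ is $f$ at each end, and at most $2f$ at an interior node counted from one end only. A node can be counted from both ends only if $L=q=2K$ and it is the middle node. Its contribution is then $2m_Kf=2f$.

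Thus $\sum_am_az_i^a$ is at most the capacity that long paths use at $i$. This proves the first statement, and in particular $y_i^*\ge0$.

Let $\Lambda$ be the total flow on long paths. Then $\sum_wz_w^a=2\Lambda$ for every $a$, and $\sum_wy_w^*=Y-2q\Lambda$. The second statement now follows from (1). ∎

**Theorem 1.** *The network $\tilde c$ of (2) $h$-carries every scenario that $c$ carries. Its capacity at each node $i$ is at most $(1+\gamma)y_i$. For any link costs in $[1,\Delta]$, its cost is at most $1+(2\Delta-1)\gamma$ times that of $c$.*

**Proof.** By Lemma 1(i), every walk of Procedure A has at most $h$ links. We charge the links retained from the old paths to $(1-\gamma)c$, and the links to tandem nodes to $2\gamma M$.

*Retained links.* A short path retains a fraction $1-\gamma$ of its flow. On a long path, the first $K$ links and the last $K$ links are disjoint, since $L\ge2K$. Each of its links is therefore retained with probability at most $\Pr(X\ge1)\le1-\gamma$. So the retained load on $ij$ is at most $(1-\gamma)c_{ij}$.

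*Links to tandem nodes.* For $i\ne w$, let $F(i,w)$ be the flow that uses link $iw$ with $w$ in the role of tandem node. By the symmetry in Lemma 1, the pairs $(X,T)$ and $(X',T)$ have the same distribution. Together with Lemma 2 this gives

$$
Y\,F(i,w)\le\sum_{a,b}z_i^a\,p_{ab}\,(qz_w^b+y_w^*)+\gamma\,y_i^*\Bigl(\sum_b\nu_bz_w^b+y_w^*\Bigr).
$$

Add the same inequality with $i$ and $w$ exchanged, and apply Lemma 1(iii) and (1):

$$
\begin{aligned}
Y\bigl(F(i,w)+F(w,i)\bigr)
&\le\sum_{a,b}q(p_{ab}+p_{ba})z_i^az_w^b
+\sum_a(p_a+\gamma\nu_a)(z_i^ay_w^*+y_i^*z_w^a)+2\gamma y_i^*y_w^*\\
&\le2\gamma\Bigl(\sum_am_az_i^a+y_i^*\Bigr)\Bigl(\sum_bm_bz_w^b+y_w^*\Bigr)\\
&=2\gamma\,y_iy_w .
\end{aligned}
$$

Hence these flows fit in $2\gamma M$.

*Capacity and cost.* The capacity at $i$ is at most $(1-\gamma)y_i+2\gamma y_i$. The mesh costs at most $\Delta C$, while $c$ costs at least $C$. So the ratio of the costs is at most $1-\gamma+2\gamma\Delta$. ∎

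### 3.3. A sparse version for five or more links

For $h\ge5$ we have $p_a=m_a/q$ and $\gamma=1/q$. The total flow between node $i$ and its tandem nodes is then at most

$$
\sum_ap_az_i^a+\gamma y_i^*=y_i/q .
$$

We may therefore use one fixed tandem node, joined to every other node $i$ with capacity $y_i/q$. This star has total capacity at most $2\gamma C$. Using it in place of $2\gamma M$ preserves feasibility and the cost bound of Theorem 1, and adds at most $n-1$ links. The bound on node capacity may then fail at the centre.

## 4. A lower bound

We now show that no design has a better worst-case guarantee than (2). We use the easy half of the duality theorem for multi-commodity flows [12].

**Lemma 3.** *Suppose that $c$ $h$-carries $r$. Let $\ell\ge0$ be link lengths such that every path of at most $h$ links joining a pair with positive requirement has length at least 1. Then $\sum_e\ell_ec_e\ge|r|$.*

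**Proof.** The sum over the routing of flow times path length is at least $|r|$ and at most $\sum_e\ell_ec_e$. ∎

### 4.1. The network and its scenarios

Fix $h$ and $\Delta$, and let $d\to\infty$. All terms $o(1)$ below are uniform over the links.

Take $V=\mathbb Z_q^d$, so that $n=q^d$. Let $\operatorname{dist}(u,v)$ be the number of coordinates in which $u$ and $v$ differ. We use the costs

$$
\kappa_{uv}=\min\{\Delta,\operatorname{dist}(u,v)\},
$$

which satisfy the triangle inequality.

A *torus link* is a link $\{v,v+e_i\}$, where $e_i$ is a unit vector. Since $q\ge3$, this representation is unique and there are $dn$ such links. The *torus* is the network with unit capacity on each of them. It costs $dn$.

Put $R=\lceil d^{1/4}\rceil$ and $d_0=\lceil d^{7/8}\rceil$. A link is *near* if its ends are at distance at most $R$, and *far* otherwise. For a given network, $C_{\rm near}$ and $C_{\rm far}$ denote its total capacities on the two kinds of link.

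The first scenario, $r^0$, has requirement 1 on every torus link. The others are all the possible outcomes of the following procedure.

**Procedure B:**

*Step 1.* Choose uniformly a set of $d_0$ coordinates, called *frozen*. A *fibre* is the set of all nodes with given values of the frozen coordinates.

*Step 2.* Arrange the other coordinates, called *free*, in a uniformly random cyclic order. A *window* is a sequence of $q$ consecutive coordinates in this order. There are $d-d_0$ windows.

*Step 3.* Give each fibre an independent uniform offset in $\mathbb Z_q$. Let $\phi(v)\in\mathbb Z_q$ be the offset of the fibre of $v$ plus the sum of the free coordinates of $v$. Put $A=\{v:\phi(v)=0\}$.

*Step 4.* For each $s\in A$ and each window $(i_1,\dots,i_q)$, require one unit between $s$ and $s+e_{i_1}+\dots+e_{i_q}$.

Both ends of each requirement lie in $A$ and in the same fibre. For large $d$ the pairs in Step 4 are distinct, because $1\ne-1$ in $\mathbb Z_q$. As $|A|=n/q$, the volume is $(d-d_0)n/q$.

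**Lemma 4.** *The torus carries every outcome of Procedure B, each requirement within its own fibre.*

**Proof.** Route from $s$ by adding $e_{i_1},\dots,e_{i_q}$ in this order. If $\{v,v+e_i\}$ is the $j$th link of such a path, then $\phi(v)=j-1$. So the link determines $j$. The equation $i_j=i$ then determines the window, and hence $s$. The paths are therefore link-disjoint. ∎

### 4.2. The capacity required by short routes

For a given outcome, call a link a *shortcut* if its ends are at distance at most $hR+q$ and differ in two coordinates that lie in a common window.

**Lemma 5.**

*(i) Each fixed link is a shortcut with probability $o(1)$.*

*(ii) The ends of each fixed far link lie in different fibres with probability $1-o(1)$.*

*(iii) A path of at most $h$ links joining a pair from Step 4 contains a shortcut or at least two far links.*

**Proof.** (i) Two given coordinates lie in a common window with probability at most $2h/(d-d_0-1)$. At most $(hR+q)^2=O(d^{1/2})$ pairs of coordinates need to be considered.

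(ii) The ends differ in more than $R$ coordinates. The probability that none of these is frozen is at most $(1-d_0/d)^R\le\exp(-d^{1/8})$.

(iii) Suppose that the path has at most one far link. Its ends are at distance $q$. By the triangle inequality, each of its links spans a distance at most $hR+q$. The path must change all $h+1$ coordinates of the window using at most $h$ links. Some link changes two of them, and that link is a shortcut. ∎

**Lemma 6.** *A network of total capacity $O(dn)$ that $h$-carries every outcome of Procedure B has $C_{\rm far}\ge(2\gamma-o(1))\,dn$.*

**Proof.** For each outcome, give near links base length zero. Give far links the base lengths in Table 3. The length of a link is its base length, plus 1 if it is a shortcut.

**Table 3.** Base length of a far link.

| | No end in $A$ | One end in $A$ | Both ends in $A$ | Mean $\lambda$ |
|---|---|---|---|---|
| $h=2$ | $0$ | $1/2$ | $1/2$ | $5/18$ |
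| $h=3$ | $0$ | $1$ | $1/2$ | $13/32$ |
| $h\ge4$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

We check the hypothesis of Lemma 3. By Lemma 5(iii), it suffices to consider a path with both ends in $A$ and at least two far links. For $h\ge4$ its length is clearly at least 1. For $h\le3$ the same holds if its first and last links are both far, since each has an end in $A$.

In the remaining case $h=3$, the path has three links, and by symmetry we may assume that the last two are far. Let $w$ be their common node. If $w\notin A$, the last link has length at least 1. If $w\in A$, both links have length at least $1/2$.

Now take expectations in Lemma 3. Given the frozen set, two nodes in different fibres belong to $A$ independently, each with probability $1/q$. The mean base length of a far link between them is the number $\lambda$ in Table 3, and in every row $\lambda=1/(2\gamma q)$. By Lemma 5(i) and (ii),

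$$
o(1)\,C_{\rm near}+\Bigl(\frac1{2\gamma q}+o(1)\Bigr)C_{\rm far}\ge\frac{(d-d_0)n}{q}.
$$

The result follows, since the total capacity is $O(dn)$ and $d_0=o(d)$. ∎

**Theorem 2.** *For every $h\ge2$ and every $\Delta\ge1$,*

$$
\rho_h(\Delta)=1+(2\Delta-1)\gamma_h .
$$

*The supremum is unchanged if the costs must satisfy the triangle inequality and every scenario must be the failure of a set of links in a fully meshed network with unit requirements.*

**Proof.** For the upper bound, apply Theorem 1 to a network of cost $Z_\infty$.

For the lower bound, take $r^0$ and all outcomes of Procedure B, with the costs of Section 4.1. These scenarios are 0/1 matrices, so they are of the stated kind. By Lemma 4, $Z_\infty\le dn$.

Consider a network of cost $Z_h$ that $h$-carries them. By the upper bound its total capacity is $O(dn)$, so Lemma 6 applies. Next apply Lemma 3 to $r^0$, with length 1 on near links and $1/2$ on far links. A torus link is near and every indirect path has at least two links, so the hypothesis holds. Hence

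$$
C_{\rm near}+\tfrac12C_{\rm far}\ge dn .
$$

For large $d$ every far link costs $\Delta$. Therefore

$$
Z_h\ge\bigl(C_{\rm near}+\tfrac12C_{\rm far}\bigr)+\bigl(\Delta-\tfrac12\bigr)C_{\rm far}
\ge\bigl(1+(2\Delta-1)\gamma-o(1)\bigr)\,dn .
$$

Letting $d\to\infty$ completes the proof. ∎

The result can also be stated for a fixed amount of switching capacity at each node.

**Corollary 1.** *For every network $c$ there is a network, with no more capacity at any node, that $h$-carries $r/(1+\gamma_h)$ whenever $c$ carries $r$. The fractions $1/(1+\gamma_h)$, namely $5/8$ for $h=2$, $13/17$ for $h=3$ and $(h+1)/(h+2)$ for $h\ge4$, cannot be replaced by larger constants.*

**Proof.** Use $\tilde c/(1+\gamma_h)$. A larger constant would, after rescaling, give $\rho_h(1)<1+\gamma_h$. ∎

## 5. Scenarios of limited volume

In Section 4 a single scenario can fill the whole protection network. When only a few links fail, it may use a small part of it. We now find the exact dependence on the volume of the scenarios, for the case $h=2$, $\Delta=1$ considered in [2,4]. With unit costs every scenario has $|r|\le Z_\infty$, so the case $\theta=1$ below imposes no restriction.

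**Theorem 3.** *Let $0<\theta\le1$. Over all instances with unit costs in which every scenario has volume at most $\theta Z_\infty$,*

$$
\sup\frac{Z_2}{Z_\infty}=\min\Bigl\{\frac2{2-\theta},\ \frac{6+2\theta}5\Bigr\}.
$$

The first term gives the minimum for $\theta\le(\sqrt5-1)/2$, and the second for larger $\theta$.

**Proof.** *Upper bound.* Let $c$ be optimal with unrestricted paths, so that $C=Z_\infty$. Let $r$ be one of the scenarios. We show that each of the two networks

$$
\frac2{2-\theta}\,M\qquad\text{and}\qquad\frac{2\theta}5\,c+\frac65\,M
$$

2-carries $r$.

For the first, put $r_i=\sum_jr_{ij}\le y_i$. Send every requirement through tandem node $w$ in the proportion $(y_w-r_w/2)/(Y-|r|)$. These proportions sum to one, and $Y-|r|\ge(1-\theta/2)Y$. The load on link $iw$ is at most

$$
\frac{r_i(y_w-r_w/2)+r_w(y_i-r_i/2)}{Y-|r|}
=\frac{y_iy_w-(y_i-r_i)(y_w-r_w)}{Y-|r|}
\le\frac2{2-\theta}M_{iw}.
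$$

For the second, take a routing of $r$ in $c$. Let $y_i^{\rm L}$ and $y_i^{\rm S}$ be the total flows on long and on short paths ending at $i$. Put $y_i^0=y_i-y_i^{\rm L}-y_i^{\rm S}\ge0$, and

$$
\alpha=\sum_iy_i^{\rm L}/Y,\qquad \beta=\sum_iy_i^{\rm S}/Y .
$$

The long paths have total flow $\alpha C$ and the short paths $\beta C$. Thus $\alpha+\beta\le\theta$. Since a long path has at least three links, also $3\alpha+\beta\le1$.

Leave a fraction $2\theta/5$ of each short path in place. Between the ends of a path with flow $f$, send through each tandem node $w$ the amount

$$
f\,\frac{3y_w^{\rm L}+5y_w^{\rm S}+6y_w^0}{5Y}\quad\text{if the path is long},\qquad
f\,\frac{y_w^{\rm L}+3y_w^{\rm S}+6y_w^0}{5Y}\quad\text{if it is short}.
$$

Summed over $w$, these amounts are

$$
f\,\frac{6-(3\alpha+\beta)}5\ge f
\qquad\text{and}\qquad
f\,\frac{6-(3\alpha+\beta)-2(\alpha+\beta)}5\ge f\Bigl(1-\frac{2\theta}5\Bigr).
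$$

So all requirements are met, and any surplus may be discarded.

Consider $5Y$ times the load that these tandem routes put on $iw$. The products $y_i^{\rm L}y_w^{\rm L}$ and $y_i^{\rm S}y_w^{\rm S}$ have coefficient $3+3$. The products $y_i^{\rm L}y_w^{\rm S}$ and $y_i^{\rm S}y_w^{\rm L}$ have coefficient $5+1$. Every product involving $y^0$ has coefficient at most 6. The load is therefore at most $\frac65M_{iw}$.

*Lower bound.* Use the nodes of Section 4.1 with $q=3$ and unit costs. Now put

$$
\alpha=\min\{\theta,(1-\theta)/2\},\qquad\beta=\theta-\alpha,
$$

so that $3\alpha+\beta\le1$. Run Procedure B, and then modify each fibre independently as follows:

- with probability $3\alpha$, keep its requirements;
- with probability $\beta$, replace them by a unit requirement on every torus link inside the fibre, and call the fibre *direct*;
- otherwise, delete its requirements.

By Lemma 4 the torus carries the resulting *mixed scenario*.

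Its volume is a sum of $3^{d_0}$ independent terms, each at most $dn/3^{d_0}$. It has mean $\theta(d-d_0)n$ and standard deviation $o(dn)$. Whenever the volume exceeds $\theta dn$, scale the scenario down to that volume. The expected loss is at most the standard deviation, so the mean volume remains $(\theta-o(1))dn$.

Our family consists of these scenarios and, for each node, the scenario with unit requirements on its $2d$ torus links. If $\theta>1/3$, it also contains all unmodified outcomes of Procedure B. The node scenarios force capacity $2d$ at every node, and the torus carries the whole family. Hence $Z_\infty=dn$, and for large $d$ all volumes are at most $\theta Z_\infty$.

For a mixed scenario, let $D$ be the union of the direct fibres. Let $B$ consist of $D$ and the nodes of $A$ in the fibres that were kept. Give a near link base length equal to half the number of its ends in $D$. Give a far link base length $1/2$ if it has an end in $B$, and zero otherwise. Add 1 on shortcuts.

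These lengths satisfy the hypothesis of Lemma 3. For a requirement in a direct fibre, the direct link has length at least 1, and each link of a two-link path has length at least $1/2$. For a kept requirement, Lemma 5(iii) gives either a shortcut or two far links, each with an end in $B$.

A node belongs to $D$ with probability $\beta$, and to $B$ with probability $\alpha+\beta=\theta$. Given the frozen set, these events are independent for nodes in different fibres. So near links have mean length $\beta+o(1)$, and far links have mean length $\theta(2-\theta)/2+o(1)$.

For each $d$ take an optimal network for two-link paths. The pairs $(C_{\rm near},C_{\rm far})/(dn)$ are bounded by Theorem 1. Let $(x,g)$ be any limit point. Taking expectations in Lemma 3 gives

$$
\beta x+\frac{\theta(2-\theta)}2\,g\ge\theta. \tag{3}
$$

If $\theta\le1/3$, then $\beta=0$, and (3) gives $x+g\ge2/(2-\theta)$.

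If $\theta>1/3$, then $\beta=(3\theta-1)/2$, and Lemma 6 also gives $g\ge6/5$. The region defined by this inequality, by (3) and by $x\ge0$ has exactly the two vertices

$$
\Bigl(0,\frac2{2-\theta}\Bigr)\qquad\text{and}\qquad\Bigl(\frac{2\theta}5,\frac65\Bigr).
$$

The minimum of $x+g$ over the region is attained at one of them. Since $x+g$ is a limit of ratios $Z_2/Z_\infty$, the lower bound follows. ∎

**Corollary 2.** *Suppose that costs are equal, that all requirements of a fully meshed network lie in $[1,\mu]$ with $2\mu\le n$, and that any $k$ links may fail, where $1\le k\le n-1$. Then*

$$
Z_2\le\frac n{n-\mu}\,Z_\infty .
$$

**Proof.** Each node needs incident capacity at least $k$, as in the lower bound of [4]. So $Z_\infty\ge nk/2$. Every scenario has volume at most $k\mu$, and Theorem 3 applies with $\theta=2\mu/n$. ∎

## 6. Conclusions

We have found the exact worst-case cost of limiting paths to $h\ge2$ links in non-simultaneous multi-commodity network synthesis, for every range of link costs. With equal costs, the two-link rule adds at most 60% to the optimum, a three-link rule less than 31%, and a four-link rule at most 20%. A scaled copy of an unrestricted optimum, together with a gravity mesh, attains the best possible guarantee in each case. With equal costs the two-link rule is nearly free when every scenario is small relative to the optimum. This includes the model of [4] when the requirements are comparable and the network is large.

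The lower bounds are limits over very large networks with many simultaneous failures. We have not determined the exact price for the particular family in which any two links may fail. With equal costs, Section 2.1 shows that it exceeds one, and Theorems 2 and 3 bound it from above. Modular capacities and failures of the protection links lie outside our model.

## References

[1] G.R. Ash, R.H. Cardwell, R.P. Murray, Design and optimization of networks with dynamic routing, Bell System Technical Journal 60 (1981) 1787–1820.

[2] R.J. Gibbens, F.P. Kelly, Dynamic routing in fully connected networks, IMA Journal of Mathematical Control and Information 7 (1990) 77–111.

[3] R.E. Gomory, T.C. Hu, Multi-terminal network flows, Journal of the Society for Industrial and Applied Mathematics 9 (1961) 551–570.

[4] I. Ouveysi, A. Wirth, On design of a survivable network architecture for dynamic routing: Optimal solution strategy and an efficient heuristic, European Journal of Operational Research 117 (1999) 30–44.

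[5] R. Hassin, A. Levin, Synthesis of 2-commodity flow networks, Mathematics of Operations Research 29 (2004) 280–288.

[6] R.E. Gomory, T.C. Hu, Synthesis of a communication network, Journal of the Society for Industrial and Applied Mathematics 12 (1964) 348–369.

[7] L.G. Valiant, G.J. Brebner, Universal schemes for parallel communication, in: Proceedings of the 13th ACM Symposium on Theory of Computing, 1981, pp. 263–277.

[8] R. Zhang-Shen, N. McKeown, Designing a predictable Internet backbone with Valiant load-balancing, in: Proceedings of the 13th International Workshop on Quality of Service, 2005.

[9] M. Bentert, C. Avin, S. Schmid, A separation between optimal demand-oblivious and demand-aware network throughput, arXiv:2605.04699, 2026.

[10] B. Haeupler, D.E. Hershkowitz, J. Li, A. Roeyskoe, T. Saranurak, Low-step multi-commodity flow emulators, arXiv:2406.14384, 2024.

[11] S. Orlowski, R. Wessäly, The effect of hop limits on optimal cost in survivable network design, ZIB-Report 04-23, Konrad-Zuse-Zentrum für Informationstechnik Berlin, 2004.

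[12] M. Iri, On an extension of the maximum-flow minimum-cut theorem to multicommodity flows, Journal of the Operations Research Society of Japan 13 (1971) 129–135.
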